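\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\wh}{\widehat}

\begin{document}

\title[Structural Functions without Trimming]{Inference on Structural Functions in Nonseparable Triangular Models without Trimming and with a Growing First Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Distribution regression yields a simple three-stage control function estimator of the structural functions of a nonseparable triangular model. Its limit theory, due to Chernozhukov, Fern\'andez-Val, Newey, Stouli and Vella (2020), requires a correctly specified first stage of fixed dimension. It also discards the tails of the treatment, so that the limit is centred at a trimmed version of the structural function. This paper removes both restrictions. We prove a functional central limit theorem and bootstrap validity for the untrimmed estimator, centred at the distribution structural function itself, allowing for unbounded transformations of the control variable such as the normal score. The first stage may be nonparametric. With $k$ splines in $d_z$ exogenous variables and smoothness $\alpha>d_z/2$, every $k$ between $n^{d_z/(4\alpha)+\epsilon}$ and $n^{1/2-\epsilon}$ is allowed, without sample splitting or bias correction. An example shows that the exponent $1/2$ is sharp for this estimator. Results for quantile and average structural functions follow.
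\end{abstract}

\maketitle

\section{Introduction}

In a triangular model with a continuous treatment $X$ and exogenous variables $Z$, the conditional rank $V=F_X(X\mid Z)$ is a control variable (Imbens and Newey, 2009). Chernozhukov, Fern\'andez-Val, Newey, Stouli and Vella (2020), henceforth CFNSV, turned this fact into a practical method. They estimate $V$ by distribution regression (DR), run a second DR of the outcome on the treatment, covariates and estimated control, and average the fitted values. Their main limit theorem is a functional central limit theorem (FCLT) and a bootstrap FCLT for the resulting estimator of the distribution structural function (DSF).

That theorem has two restrictions. First, observations with $X$ outside a fixed compact interval are dropped. The limit is then centred at an average over the retained observations, which in general differs from the DSF because $X$ and $V$ are dependent. The empirical application of CFNSV uses no trimming and enters the control as $\Phi^{-1}(V)$, where $\Phi$ is the standard normal distribution function. It is therefore outside the theory. The obstacle is that the derivative of $\Phi^{-1}$ is not even integrable, and it is largest where the first stage is estimated worst. Second, the first stage must be correctly specified with a fixed number of regressors, although the models are proposed as starting points for series approximations.

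We remove both restrictions. The only change to the untrimmed estimator is a slowly growing bound on the fitted first stage indices. Some such device is needed, because the logit estimator does not exist at the largest observation of $X$.

Our work builds on the DR theory of Chernozhukov, Fern\'andez-Val and Melly (2013), and on Chernozhukov, Fern\'andez-Val and Kowalski (2015), who also use fixed trimming. Newey and Stouli (2021) develop the identification analysis of CFNSV further. Wied (2024) and Mayer and Wied (2026) give limit theory for DR with a control obtained from a finite-dimensional first stage. Chernozhukov et al.\ (2024) study correlations of conditional ranks estimated by a DR of fixed dimension, with a parametric restriction on the tails. Cattaneo, Feng and Shigida (2024) treat series DR where the probabilities are bounded away from zero and one, and Lee (2018) treats kernel partial means with generated regressors. Unbounded scores of ordinary ranks go back to Chernoff and Savage (1958), from whom we take the idea of linearizing in the centre and only bounding in the tails. Breitung, Mayer and Wied (2024) study normal scores of residual ranks in a linear model. For a nonparametric first stage, Hahn and Ridder (2019) derive influence functions, and Escanciano and Gazzei (2026) construct debiased cross-fitted estimators of finite-dimensional parameters under rate and remainder conditions on the first step. The control function correction of the latter (their Proposition 1) requires the moment function to have a square integrable derivative in $V$, which typically fails for the normal score. To our knowledge, no available result covers the untrimmed estimator with the normal score, even for a first stage of fixed dimension.

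We make three contributions. First, we give an $L^1$ linearization of the estimated control on the logit scale. It rests on an identity that converts errors at the random thresholds $x=X_i$ into an integral of errors of logit regressions at fixed thresholds. No entropy bound on the estimated coefficient path is needed, and hence none of the higher order derivatives used by CFNSV. Second, we prove the FCLT and bootstrap FCLT for the untrimmed estimators under a condition that lets the number $k$ of first stage regressors grow. We verify this condition for fixed sets of regressors, for general series with $k\le n^{1/3-\epsilon}$, and for splines with $k\le n^{1/2-\epsilon}$. Third, we show that the FCLT can fail when $k$ is of order $\sqrt n$. This is the counterpart, for conditional ranks, of the bias found by Cattaneo, Jansson and Ma (2019) for linear first steps. As in the limit theory of CFNSV, the link is logistic, the second stage has fixed dimension, and uniformity in the outcome is over a set on which the second stage coefficients are bounded.

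Section \ref{sec:model} sets out the model and Section \ref{sec:est} the estimators. Section \ref{sec:theory} contains the limit theorems. Section \ref{sec:app} applies them to specific first stages and shows sharpness. All proofs are in the Appendix.

\section{Modelling Framework}\label{sec:model}

The outcome $Y$ and the scalar treatment $X$ satisfy
\[
Y=g(X,Z_1,\varepsilon),\qquad X=h(Z,\eta),
\]
where $Z_1$ is a subvector of $Z$, $(\varepsilon,\eta)$ is independent of $Z$, the scalar $\eta$ is continuously distributed, and $h$ is strictly increasing in $\eta$. The DSF is $G(y,x)=P(g(x,Z_1,\varepsilon)\le y)$. The quantile structural function (QSF) $Q(\tau,x)$ is the $\tau$-quantile of $G(\cdot,x)$, and the average structural function (ASF) is its mean.

Let $\Lambda$ be the logistic distribution function and $\lambda=\Lambda(1-\Lambda)$. We assume that $X$ takes values in an open interval $\X$, possibly unbounded, on which $0<F_X(x\mid z)<1$. Here and below, $z$ ranges over a fixed set of probability one. Define
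\[
t(x,z)=\Lambda^{-1}(F_X(x\mid z)),\qquad \omega(x,z)=\lambda(t(x,z)),\qquad U=t(X,Z)=\Lambda^{-1}(V).
\]
The control $U$ is standard logistic and independent of $Z$.

\subsection{Second Stage}
For fixed vectors of transformations $p$, $r_1$ and $q$, put $\bar q=q\circ\Lambda$ and
\[
w(x,z_1,u)=p(x)\otimes r_1(z_1)\otimes\bar q(u),\quad W=w(X,Z_1,U),\quad W_x=w(x,Z_1,U).
\]
Let $\dot W$ and $\dot W_x$ be the corresponding derivatives in $u$. The region of interest is $\Y\times\X_0$, where $\Y\subset\mathbb R$ and $\X_0\subset\X$.

\begin{condition}[Second Stage]\label{a:second}
(a) For $y\in\Y$ and all $(x,z_1,u)$,
\[
P(g(x,z_1,\varepsilon)\le y\mid U=u)=\Lambda(w(x,z_1,u)'\beta(y)),
\]
where $\sup_{y\in\Y}\|\beta(y)\|<\infty$, and $E[WW']$ is nonsingular. (b) The function $r_1$ is bounded, and $p$ is bounded on $\X_0$. The function $\bar q$ is twice continuously differentiable, and $\bar q$ and its first two derivatives grow at most polynomially.
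\end{condition}

Part (a) is the DR baseline of CFNSV. It implies
\[
P(Y\le y\mid X,Z)=\Lambda(W'\beta(y)),\qquad G(y,x)=E[\Lambda(W_x'\beta(y))].
\]
The outcome may be continuous, discrete or mixed.

\begin{rem}\label{r:normal}
Part (b) holds if the components of $q$ are polynomials in $v$, $\Lambda^{-1}(v)$ and $\Phi^{-1}(v)$. Indeed, the derivative $f=\Phi'/\{\Phi(1-\Phi)\}$ of $\Lambda^{-1}\circ\Phi$ is bounded away from zero, grows linearly, and solves $f'(s)=-sf(s)-\{1-2\Phi(s)\}f(s)^2$. By induction, all derivatives of $\Lambda^{-1}\circ\Phi$ and of its inverse $\Phi^{-1}\circ\Lambda$ grow at most polynomially.
\end{rem}

\subsection{First Stage}
We do not impose a functional form on $t$. The following tail condition takes the place of trimming.

\begin{condition}[Tails]\label{a:tails}
For each $z$, the map $x\mapsto t(x,z)$ is locally absolutely continuous. There are a nondecreasing, locally absolutely continuous function $\sigma$ on $\X$ and constants $C<\infty$ and $c\in(0,1]$ such that
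\[
\partial_xt(x,z)\le\sigma'(x),\qquad |t(x,z)|+\|p(x)\|\le C+|\sigma(x)|,\qquad E\exp(|\sigma(X)|^c)<\infty,
\]
where the first inequality is required for almost every $x$.
\end{condition}

The conditional density of $X$ is then $\omega\,\partial_xt$. The tails of $X$ may decay at different rates for different values of $Z$. Since $t(x,\cdot)$ is bounded for each $x$, the control does not have full support given $X=x$.

\section{Estimation and Inference Methods}\label{sec:est}

The data are $(Y_i,X_i,Z_i)$, $i=1,\dots,n$. All stages use weights $e_i$. We omit the superscript $e$ for the estimators, which have $e_i=1$, and keep it for the bootstrap draws, which have random weights.

\subsection{First Stage: Estimation of the Control}
Let $R=r(Z)$ be a vector of $k$ bounded functions of $Z$ with $E[RR']$ nonsingular. Both $r$ and $k$ may depend on $n$. With $\psi(u)=\log(1+\exp u)$, let
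\begin{equation}\label{eq:first}
\wh\pi^e(x)\in\arg\max\Big\{\sum_{i=1}^ne_i[1(X_i\le x)R_i'\pi-\psi(R_i'\pi)]:\ \max_{i\le n}|R_i'\pi|\le M_n\Big\},
\end{equation}
and set $\wh U_i^e=R_i'\wh\pi^e(X_i)$ and $\wh V_i^e=\Lambda(\wh U_i^e)$. A solution exists, and its fitted values are unique at all observations with $e_i>0$. It is the usual logit fit at every threshold where that fit satisfies the constraint. We take $M_n$ such that, for large $n$,
\begin{equation}\label{eq:M}
(\log n)^{2/c}\le M_n\le(\log n)^{\log\log n}.
\end{equation}
The upper end of this range can be used without knowing $c$.

\subsection{Second and Third Stages: Estimation of Structural Functions}
These stages are those of CFNSV with every observation retained. With $\wh W_i^e=w(X_i,Z_{1i},\wh U_i^e)$,
\begin{align*}
\wh\beta^e(y)&\in\arg\max_\beta\sum_{i=1}^ne_i[1(Y_i\le y)\wh W_i^{e\prime}\beta-\psi(\wh W_i^{e\prime}\beta)],\\
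\wh G^e(y,x)&=\sum_{i=1}^ne_i\Lambda(w(x,Z_{1i},\wh U_i^e)'\wh\beta^e(y))\Big/\sum_{i=1}^ne_i .
\end{align*}
We show that, with probability approaching one, these are well defined for all $y\in\Y$. Otherwise they may be set to zero. When $\Y$ is an interval with endpoints $y_1<y_2$, let
\[
\wh Q^e(\tau,x)=y_1+\int_{y_1}^{y_2}1\{\wh G^e(y,x)\le\tau\}dy,\qquad
\wh\mu^e(x)=y_2-\int_{y_1}^{y_2}\wh G^e(y,x)dy .
\]
Uniform confidence bands are formed from repeated bootstrap draws as in Section 3.4 of CFNSV.

\section{Asymptotic Theory}\label{sec:theory}

\begin{condition}[Sampling and Weights]\label{a:sampling}
The observations are i.i.d.\ copies of $(Y,X,Z)$, whose law does not depend on $n$. The bootstrap weights are i.i.d., nonnegative and independent of the data, with mean one, variance one, and $E\exp(c'e)<\infty$ for some $c'>0$.
\end{condition}

The last assumption concerns the first stage regressors. Let $\cR_n$ be their linear span. For each $x$, the norm $\|f\|_x=(E[\omega(x,Z)f(Z)^2])^{1/2}$ is equivalent to that of $L^2(P_Z)$. Let $\Pi_{n,x}$ be the orthogonal projection on $\cR_n$ in this norm. Applied to a function of $(x,z)$, both $\|\cdot\|_x$ and $\Pi_{n,x}$ act on $z$ at the given $x$. We have $\Pi_{n,x}f(\tilde z)=E[K_x(Z,\tilde z)f(Z)]$, where
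\[
K_x(z,\tilde z)=\omega(x,z)r(z)'H(x)^{-1}r(\tilde z),\qquad H(x)=E[\omega(x,Z)RR'].
\]
The sensitivities of the second and third stages to the control are
\[
\phi_y=\lambda(W'\beta(y))\,W\dot W'\beta(y),\qquad \phi_{y,x}=\lambda(W_x'\beta(y))\,\dot W_x'\beta(y).
\]
Let $\mathcal F$ collect their components, as functions of $(X,Z)$, for $(y,x)\in\Y\times\X_0$. Put $\X_n^+=\{x\in\X:|\sigma(x)|\le M_n/2\}$. For a measurable set $\X_n\subset\X_n^+$, define
\begin{align*}
\kappa_n&=\sup_{x\in\X_n}\sup_{z,\tilde z}|K_x(z,\tilde z)|,&
\ell_n&=\sup_{x\in\X_n}\sup_{\tilde z}E|K_x(Z,\tilde z)|,\\
b_n&=\sup_{x\in\X_n^+}\min_\pi\sup_z|t(x,z)-r(z)'\pi|,&
a_n&=\sup_{\phi\in\mathcal F}\int_{\X_n}\|(I-\Pi_{n,x})[\phi\,\partial_xt]\|_x\,dx,
\end{align*}
and $d_n=k+nb_n^2$. Thus $\kappa_n\ge k$ measures leverage, $\ell_n\ge1$ is a Lebesgue constant as in Huang (2003) and Belloni et al.\ (2015), and $a_n$ and $b_n$ are approximation errors. Call a sequence \emph{negligible} if it tends to zero after multiplication by any fixed power of $M_n$. By \eqref{eq:M}, $n^{-\epsilon}$ is negligible for every $\epsilon>0$.

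\begin{condition}[First Stage Regressors]\label{a:first}
(a) There is a closed subspace $\cR$ of $L^2(P_Z)$ that contains every $\cR_n$, and the distance from each $f\in\cR$ to $\cR_n$ tends to zero. (b) The sets $\X_n$ can be chosen so that
\[
\frac{\ell_nd_n+\kappa_n}{\sqrt n}\quad\text{and}\quad d_nP(X\notin\X_n)\quad\text{are negligible, and}\quad\sqrt n\,a_nb_n\to0 .
\]
\end{condition}

The sets $\X_n$ are used only in the analysis. For a fixed, correctly specified first stage, $\cR=\cR_n$ and $b_n=0$. For a nonparametric one, $\cR=L^2(P_Z)$. That the first order bias of a series estimator is a product of two approximation errors is familiar from Newey (1994). Section \ref{sec:app} gives primitive conditions for Assumption \ref{a:first}.

Our first result describes the estimated control. Let $\xi_i(x)=1(X_i\le x)-F_X(x\mid Z_i)$, and let $\xi(x)$ be its generic copy. Define
\[
L_n^e(x,z)=r(z)'H(x)^{-1}\frac1n\sum_{j=1}^ne_jR_j\xi_j(x),\qquad B_n(x,z)=\Pi_{n,x}t(x,z)-t(x,z),
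\]
and $\chi_n(x,z)=1\{x\in\X_n,\ \omega(x,z)\ge n^{-1/2}\}$.

\begin{lemma}[First Stage]\label{l:first}
Under Assumptions \ref{a:second}--\ref{a:first}, there is a constant $C$ such that, for unit or bootstrap weights,
\begin{gather}
\sum_{i=1}^ne_i(\wh U_i^e-U_i)^2=O_P(M_n^Cd_n),\label{eq:rate}\\
\sum_{i=1}^ne_i\chi_n(X_i,Z_i)\big|\wh U_i^e-U_i-(L_n^e+B_n)(X_i,Z_i)\big|=O_P\big(M_n^C(\ell_nd_n+\kappa_n)\big).\label{eq:lin}
\end{gather}
\end{lemma}

The sum in \eqref{eq:rate} includes the most extreme observations, and the bound involves no eigenvalue of $H(x)$.

The first stage affects the later stages through the operator
\begin{equation}\label{eq:L}
\cL\phi=\int_\X\Pi_x[\phi\,\partial_xt](Z)\,\xi(x)\,dx,
\end{equation}
where $\Pi_x$ is the $\|\cdot\|_x$-projection on $\cR$. Lemma \ref{l:op} in the Appendix shows that the integral converges in $L^2(P)$, and fixes versions of $\cL\phi$ for $\phi\in\mathcal F$. With $J(y)=E[\lambda(W'\beta(y))WW']$, the influence functions are
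\begin{align*}
\varphi_y&=J(y)^{-1}\big[W\{1(Y\le y)-\Lambda(W'\beta(y))\}-\cL\phi_y\big],\\
\varphi_{y,x}&=\Lambda(W_x'\beta(y))-G(y,x)+\cL\phi_{y,x}+E[\lambda(W_x'\beta(y))W_x]'\varphi_y .
\end{align*}
We write $\En$ for the sample average and $\rightsquigarrow$ for weak convergence. The symbol $\rightsquigarrow_P$ means that the conditional law given the data converges in probability in the bounded Lipschitz metric.

\begin{lemma}[FCLT and Bootstrap FCLT for the Second Stage]\label{l:beta}
Under Assumptions \ref{a:second}--\ref{a:first}, in $\ell^\infty(\Y)^{\dim W}$,
\[
\sqrt n(\wh\beta(y)-\beta(y))=\sqrt n\,\En[\varphi_y]+o_P(1)\rightsquigarrow\mathbb B(y),\qquad
\sqrt n(\wh\beta^e(y)-\wh\beta(y))\rightsquigarrow_P\mathbb B(y),
\]
where $\mathbb B$ is a tight centred Gaussian process with covariance $E[\varphi_y\varphi_{\tilde y}']$.
\end{lemma}

We can now state the main result.

\begin{theorem}[FCLT and Bootstrap FCLT for the Untrimmed DSF]\label{t:dsf}
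Under Assumptions \ref{a:second}--\ref{a:first}, in $\ell^\infty(\Y\times\X_0)$,
\begin{gather*}
\sqrt n(\wh G(y,x)-G(y,x))=\sqrt n\,\En[\varphi_{y,x}]+o_P(1)\rightsquigarrow\mathbb Z(y,x),\\
\sqrt n(\wh G^e(y,x)-\wh G(y,x))\rightsquigarrow_P\mathbb Z(y,x),
\end{gather*}
where $\mathbb Z$ is a tight centred Gaussian process with covariance $E[\varphi_{y,x}\varphi_{\tilde y,\tilde x}]$.
\end{theorem}

\begin{rem}
Theorem 2 of CFNSV is centred at $E[\Lambda(W_x'\beta(y))\mid X\in\overline\X]$ for a compact interval $\overline\X$. It assumes fixed $k$, a correct first stage with three times differentiable coefficients, and bounded $W$ and $\partial W/\partial V$ on the trimmed support. Theorem \ref{t:dsf} needs none of these. In exchange, it restricts the first stage outside $\overline\X$, uses a second derivative of $q$, and requires an exponential moment of the weights, which standard exponential weights have. For a fixed, correct first stage, the centring alone could also be repaired by integrating the trimmed second stage against the uniform law of $V$. That is a different estimator, whose second stage discards a fixed share of the data.
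\end{rem}

\begin{theorem}[FCLT and Bootstrap FCLT for the QSF and ASF]\label{t:qsf}
Let Assumptions \ref{a:second}--\ref{a:first} hold.

(a) Suppose that $\Y=[y_1,y_2]$, $\X_0$ is compact, $p$ is continuous on $\X_0$, $\beta$ is continuously differentiable, and $\partial_yG>0$ on $\Y\times\X_0$. Let $\mathcal T$ be compact, with $G(y_1,x)<\tau<G(y_2,x)$ on $\mathcal T\times\X_0$. Then, in $\ell^\infty(\mathcal T\times\X_0)$,
\[
\sqrt n(\wh Q-Q)\rightsquigarrow\mathbb Z_Q,\qquad\sqrt n(\wh Q^e-\wh Q)\rightsquigarrow_P\mathbb Z_Q,\qquad
\mathbb Z_Q(\tau,x)=-\frac{\mathbb Z(Q(\tau,x),x)}{\partial_yG(Q(\tau,x),x)}.
\]

(b) Suppose that $\Y=[y_1,y_2)$, and let $\mu(x)$ be the ASF of the outcome censored to $[y_1,y_2]$. This is the ASF itself if the outcome takes values in that interval. Then, in $\ell^\infty(\X_0)$,
\[
\sqrt n(\wh\mu-\mu)\rightsquigarrow-\int_{y_1}^{y_2}\mathbb Z(y,\cdot)dy,\qquad
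\sqrt n(\wh\mu^e-\wh\mu)\rightsquigarrow_P-\int_{y_1}^{y_2}\mathbb Z(y,\cdot)dy .
\]
\end{theorem}

\section{Applications: Fixed and Series First Stages}\label{sec:app}

Call a random variable $\zeta$ sub-Weibull if $E\exp(|\zeta|^c)<\infty$ for some $c>0$. This class is closed under sums and products. Let $\|\cdot\|_{C^\alpha}$ be the H\"older norm of order $\alpha$, based on derivatives up to order $\lceil\alpha\rceil-1$.

\begin{theorem}[Primitive Conditions]\label{t:prim}
Suppose that Assumptions \ref{a:second} and \ref{a:sampling} hold, $X$ is sub-Weibull, and $p$ grows at most polynomially. Then Assumptions \ref{a:tails} and \ref{a:first} hold, and so the results of Section \ref{sec:theory} apply, in each of the following cases. Here $\epsilon>0$ is arbitrary.

(a) \emph{Fixed regressors.} The vector $r$ does not depend on $n$, $F_X(x\mid z)=\Lambda(r(z)'\pi(x))$ with $\pi$ locally absolutely continuous, and $\|\pi(X)\|$ is sub-Weibull.

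(b) \emph{General series.} Assumption \ref{a:tails} holds, $\sup_{x,z,\tilde z}|t(x,z)-t(x,\tilde z)|<\infty$, the spaces $\cR_n$ are increasing, $\sup_zr(z)'E[RR']^{-1}r(z)=O(k)$, $b_n=o(n^{-1/2})$, and $k\le n^{1/3-\epsilon}$.

(c) \emph{Splines.} The vector $Z$ has a density on $[0,1]^{d_z}$ that is bounded above and away from zero. For some $\alpha>d_z/2$ and $x_0\in\X$, the functions $r_1$ and $t(x_0,\cdot)$ have finite $C^\alpha$ norm, and $\|\partial_xt(x,\cdot)\|_{C^\alpha}\le\bar t(x)$, where $\bar t$ is locally integrable and $\int_{x_0}^X\bar t(x)dx$ is sub-Weibull. The function $\bar q$ has derivatives of all orders, each growing at most polynomially. The regressors are tensor product B-splines of fixed degree at least $\lceil\alpha\rceil-1$, with the same equally spaced knots in each coordinate, and
\[
n^{d_z/(4\alpha)+\epsilon}\le k\le n^{1/2-\epsilon}.
\]
\end{theorem}

Case (a) covers the DR specification of the Engel curve application in CFNSV when the instrument is bounded. It allows the first stage slopes to diverge in the tails. Case (c) is nonparametric. By Remark \ref{r:normal}, it includes $X=m_0(Z)+s_0(Z)\eta$ with $\eta$ standard normal, for any $m_0$ and $s_0$ in $C^\alpha$ with $s_0$ bounded away from zero.

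The upper limit on $k$ in case (c) cannot be raised to $\sqrt n$. Let $Z$ be uniform on $[0,1]$, let $U$ and $\varepsilon_0$ be standard logistic, let the three be independent, and set
\begin{equation}\label{eq:ex}
X=U+1(Z>1/2),\qquad Y=1\{\varepsilon_0>\gamma\Lambda(U)\}.
\end{equation}
Take $p(x)=(1(x\le0),1(x>0))'$, $r_1=1$, $q(v)=(1,v)'$, $\Y=\{0\}$ and $\X_0=\{1\}$. Let $r$ consist of the indicators of $k$ intervals of equal length, with $k$ even. These are splines of degree zero. Both stages are correctly specified, with $b_n=0$, $\ell_n=1$ and $\kappa_n=k$. Hence Theorem \ref{t:dsf} applies, with $\sigma(x)=x$ and $\X_n=\X_n^+$, if $k\to\infty$ and $k/\sqrt n$ is negligible.

\begin{theorem}[Sharpness]\label{t:sharp}
For every sufficiently small $\gamma>0$ in \eqref{eq:ex}, there is a constant $\mathcal B\neq0$ such that, if $k/\sqrt n\to\bar k\in(0,\infty)$, then
\[
\sqrt n(\wh G(0,1)-G(0,1))\rightsquigarrow\mathbb Z(0,1)+\bar k\mathcal B .
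\]
\end{theorem}

\appendix

\section{Asymptotic Theory}

\subsection{Notation}
We treat unit and bootstrap weights together, drop the superscript $e$, and write $M=M_n$ and $A=(e,Y,X,Z)$. Probabilities refer to the joint law of data and weights, and are outer probabilities where needed. Statements are for large $n$. The constant $C$ may change from line to line, and $a\preceq b$ means $a\le CM^Cb$ with $C$ independent of $n$ and $x$. Let $S=1+|\sigma(X)|$, which has moments of all orders. By \eqref{eq:M},
\begin{equation}\label{eq:basic}
\int_{\X_n^+}\sigma'(x)dx\le M,\qquad P(X\notin\X_n^+)+E[e1(e>M)]=O(n^{-5}).
\end{equation}
On $\X_n^+$ we have $|t(x,z)|+\|p(x)\|\le M-2$.

Besides Bernstein's inequality, we use two standard results.

(I) Let $\Gamma_1,\dots,\Gamma_n$ be i.i.d.\ positive semidefinite matrices of dimension at most $n$, with $\|\Gamma_i\|\le L$. By the matrix Bernstein inequality (Tropp, 2012), with probability at least $1-n^{-5}$,
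\[
\|\En\Gamma-E\Gamma\|\le C\big\{(L\|E\Gamma\|\log n/n)^{1/2}+L\log n/n\big\}.
\]

(II) A class with envelope $\bar f$ is of VC type if its $L^2(Q)$ covering numbers at radius $\epsilon\|\bar f\|_{Q,2}$ are at most $(C_0/\epsilon)^{C_0}$, for all $\epsilon\in(0,1]$ and all finitely supported $Q$. For pointwise measurable VC type classes of functions of one and of two observations, respectively,
\[
E\sup_f\sqrt n|\En f-Ef|\le C\|\bar f\|_{P,2},\qquad
E\sup_f\Big|\sum_{i\ne j}f^\circ(A_i,A_j)\Big|\le Cn\|\bar f\|_{P\otimes P,2}.
\]
Here $f^\circ$ is the degenerate second order term in the Hoeffding decomposition of $f$, and $C$ depends only on $C_0$. See van der Vaart and Wellner (1996, Theorem 2.14.1) for the first bound, and Nolan and Pollard (1987) or Chen and Kato (2020) for the second. Multiplying a class and its envelope by one function and its absolute value, respectively, does not change $C_0$.

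\subsection{Proof of Lemma \ref{l:first}}

\subsubsection{Auxiliary Lemmas}
The first lemma reduces random thresholds to fixed ones. Let $\mathcal D=(Z_j,e_j)_{j\le n}$, $I_j(x)=1(X_j\le x)$ and $I(x)=(I_j(x))_{j\le n}$.

\begin{lemma}[Random thresholds]\label{l:diag}
Let $f_i(x)$ be a nonnegative measurable function of $(x,I(x),\mathcal D)$. Then
\[
Ef_i(X_i)=\int_\X E[f_i(x)I_i(x)\xi_i(x)\partial_xt(x,Z_i)]\,dx\le\int_\X E[|\xi_i(x)|f_i(x)]\,\sigma'(x)dx .
\]
\end{lemma}

\begin{proof}
Write $F_i=F_X(x\mid Z_i)$. Given $\mathcal D$, the $X_j$ are independent and $X_i$ has density $F_i(1-F_i)\partial_xt(x,Z_i)$. The law of $I(x)$ given $X_i=x$ is therefore its law given $I_i(x)=1$, an event of probability $F_i$. Hence
\begin{align*}
E[f_i(X_i)\mid\mathcal D]&=\int E[f_i(x)\mid\mathcal D,I_i(x)=1]F_i(1-F_i)\partial_xt(x,Z_i)dx\\
&=\int E[f_i(x)I_i(x)(1-F_i)\mid\mathcal D]\,\partial_xt(x,Z_i)dx .
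\end{align*}
Finally, $I_i(1-F_i)=I_i\xi_i\le|\xi_i|$ and $0\le\partial_xt\le\sigma'$.
\end{proof}

Put $\Delta_i(x)=R_i'\wh\pi(x)-t(x,Z_i)$ and $\rho_i(x)=\Delta_i(x)-(L_n+B_n)(x,Z_i)$.

\begin{lemma}[Fixed thresholds]\label{l:fixed}
We have
\begin{gather*}
\sup_{x\in\X_n^+}E\sum_ie_i|\xi_i(x)|\Delta_i(x)^2\preceq d_n,\\
\sup_{x\in\X_n}E\sum_ie_i|\xi_i(x)|\chi_n(x,Z_i)|\rho_i(x)|\preceq\ell_nd_n+\kappa_n .
\end{gather*}
\end{lemma}

\begin{proof}
Fix $x\in\X_n^+$ and suppress it, writing $t_i,\omega_i,\chi_i$ for values at $(x,Z_i)$. Let $\pi^*$ attain the minimum in the definition of $b_n$, and put $s_i^*=R_i'\pi^*-t_i$. Since $b_n\to0$, we have $|R_i'\pi^*|\le M-1$. Below, ``with high probability'' means with probability $1-O(n^{-4})$, uniformly in $x$.

\emph{Step 1: the logistic loss.} Let
\[
D_i(s)=\psi(t_i+s)-\psi(t_i)-\Lambda(t_i)s=\int_0^s(s-u)\psi''(t_i+u)du .
\]
As in Bach (2010), we use $|\psi'''|\le\psi''$. It gives $\psi''(t_i+u)\ge\omega_i\exp(-|u|)$, and so
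\begin{equation}\label{eq:sc1}
D_i(s)\ge\omega_i\{\exp(-|s|)-1+|s|\}\ge\omega_is^2/(2+|s|).
\end{equation}
It also gives, for every real $s$,
\begin{equation}\label{eq:sc2}
|\Lambda(t_i+s)-\Lambda(t_i)-\omega_is|=\Big|\int_0^s(s-u)\psi'''(t_i+u)du\Big|\le D_i(s).
\end{equation}

\emph{Step 2: a risk bound.} For $s\in\mathbb R^n$ define
\[
\Xi(s)=\sum_ie_i\xi_is_i,\qquad D(s)=\sum_ie_iD_i(s_i),\qquad\Sigma(s)=\sum_ie_i\omega_is_i^2 .
\]
By \eqref{eq:first}, $\Delta$ maximizes the concave function $\Xi-D$ over
\[
\mathcal K=\{(R_i'\pi-t_i)_{i\le n}:\max_i|R_i'\pi|\le M\}.
\]
This set contains $s^*$, and $|s_i|\le2M$ on it. It is a translate of a ball of radius $M$ in a normed space of dimension at most $k$. So it has an $n^{-2}$-net in the maximum norm with at most $(3Mn^2)^k$ points.

Condition on $\mathcal D$ and suppose $\max_ie_i\le M$, which holds with high probability. The $\xi_i$ are independent and centred, with $E\xi_i^2=\omega_i$ and $E|\xi_i|=2\omega_i$. For fixed $s\in\mathcal K$, the sum $\Xi(s)$ has variance at most $M\Sigma(s)$ and terms bounded by $2M^2$. The sum $\sum_ie_i|\xi_i|s_i^2$ has mean $2\Sigma(s)$ and terms in $[0,4M^3]$. Moving $s$ to the nearest net point changes these sums and $\Sigma(s)$ by at most one. By Bernstein's inequality and a union bound, with high probability and for all $s\in\mathcal K$,
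\begin{equation}\label{eq:unif}
|\Xi(s)|\preceq\sqrt{k\Sigma(s)}+k,\qquad\sum_ie_i|\xi_i|s_i^2\preceq\Sigma(s)+k .
\end{equation}
Now $\Sigma(s^*)+D(s^*)\le Mnb_n^2$, so $|\Xi(s^*)|\preceq d_n$. By \eqref{eq:sc1}, $\Sigma(\Delta)\le(2+2M)D(\Delta)$. Optimality of $\Delta$ then gives
\[
D(\Delta)\le\Xi(\Delta)-\Xi(s^*)+D(s^*)\preceq\sqrt{kD(\Delta)}+d_n .
\]
Thus, with high probability,
\begin{equation}\label{eq:risk}
D(\Delta)+\Sigma(\Delta)+|\Xi(\Delta)|+\sum_ie_i|\xi_i|\Delta_i^2\preceq d_n .
\end{equation}
The last sum is always at most $4M^2\sum_ie_i$. By the Cauchy--Schwarz inequality, the exceptional event contributes $O(1)$ to its mean. This proves the first claim.

\emph{Step 3: the first order condition.} The constraints in \eqref{eq:first} are linear. Hence there are multipliers $\zeta_i$ with
\[
\sum_iR_i\{e_i[I_i-\Lambda(t_i+\Delta_i)]-\zeta_i\}=0,\qquad\zeta_iR_i'\wh\pi=M|\zeta_i| .
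\]
Take the inner product with $\wh\pi-\pi^*$. Using $|R_i'\pi^*|\le M-1$ and then concavity,
\[
\sum_i|\zeta_i|\le\sum_i\zeta_iR_i'(\wh\pi-\pi^*)=\nabla(\Xi-D)(\Delta)'(\Delta-s^*)\le(\Xi-D)(\Delta)-(\Xi-D)(s^*).
\]
Let $\nu_i=\zeta_i+e_i\{\Lambda(t_i+\Delta_i)-\Lambda(t_i)-\omega_i\Delta_i\}$. By \eqref{eq:sc2} and Step 2,
\begin{equation}\label{eq:foc}
\sum_iR_i(e_i\xi_i-e_i\omega_i\Delta_i-\nu_i)=0,\qquad\text{and}\quad\sum_i|\nu_i|\preceq d_n\ \text{with high probability.}
\end{equation}

\emph{Step 4: linearization.} Now let $x\in\X_n$. Put $\tilde R=H^{-1/2}R$, $\wh\Omega=\En[e\omega\tilde R\tilde R']$ and $\delta=H^{1/2}(\wh\pi-\pi^*)$. Then $\Delta_i=\tilde R_i'\delta+s_i^*$ and $B_n(x,Z_i)=s_i^*-\tilde R_i'E[\omega\tilde Rs^*]$. Substituting in \eqref{eq:foc} gives the exact identity
\begin{equation}\label{eq:rho}
\rho_i=-\tilde R_i'(v_1+v_2)-\frac1n\sum_j\tilde R_i'\tilde R_j\nu_j,
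\end{equation}
where $v_1=(\wh\Omega-I)\delta$ and $v_2=\En[e\omega\tilde Rs^*]-E[\omega\tilde Rs^*]$.

By definition, $\omega_i\|\tilde R_i\|^2\le\kappa_n$ and $\chi_i|\tilde R_i'\tilde R_j|\le\kappa_n\sqrt n$. We apply (I) three times, with $e_i$ replaced by $e_i1(e_i\le M)$ as \eqref{eq:basic} permits. The matrices $e_i\omega_i\tilde R_i\tilde R_i'$ then have $L=M\kappa_n$ and mean $\{1-O(n^{-5})\}I$. The matrices $e_i|\xi_i|\chi_i\tilde R_i\tilde R_i'$ have $L=M\kappa_n\sqrt n$ and a mean of norm at most $2$. Given $Z_j$, the scalars $e_i|\xi_i|\chi_i|\tilde R_i'\tilde R_j|$, $i\ne j$, have the same $L$ and mean at most $2\ell_n$, and the term $i=j$ is at most $L$. Since $\kappa_n/\sqrt n$ is negligible, with high probability
\begin{gather*}
\|\wh\Omega-I\|\preceq\sqrt{\kappa_n/n},\qquad\|\En[e|\xi|\chi\tilde R\tilde R']\|\le3,\\
\max_{j\le n}\frac1n\sum_ie_i|\xi_i|\chi_i|\tilde R_i'\tilde R_j|\le3\ell_n .
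\end{gather*}
On the intersection of this event with that of Step 2,
$\|\delta\|^2\le2\delta'\wh\Omega\delta=2\Sigma(\Delta-s^*)/n\preceq d_n/n$, so $\|v_1\|\preceq\sqrt{\kappa_nd_n}/n$. There \eqref{eq:foc}, \eqref{eq:rho} and the Cauchy--Schwarz inequality give
\[
\sum_ie_i|\xi_i|\chi_i|\rho_i|\preceq n\|v_1+v_2\|+\ell_n\sum_j|\nu_j|\preceq\sqrt{\kappa_nd_n}+n\|v_2\|+\ell_nd_n .
\]
Moreover $E\|v_2\|^2\le kb_n^2/n\le\kappa_nd_n/n^2$. We always have
\[
\chi_i|\rho_i|\le2M+\kappa_n\sqrt n\,\En e+(1+\ell_n)b_n\le n(1+\En e).
\]
So the sum has $L^2$ norm $O(n^2)$, and the exceptional event contributes $O(1)$ to its mean. The second claim follows because $\sqrt{\kappa_nd_n}\le\kappa_n+\ell_nd_n$.
\end{proof}

\subsubsection{Proof of Lemma \ref{l:first}}
Note that $\wh U_i-U_i=\Delta_i(X_i)$. Apply Lemma \ref{l:diag} to $f_i(x)=1(x\in\X_n^+)e_i\Delta_i(x)^2$ and to $f_i(x)=e_i\chi_n(x,Z_i)|\rho_i(x)|$, and sum over $i$. By Lemma \ref{l:fixed} and \eqref{eq:basic}, $E\sum_if_i(X_i)$ is $\preceq d_n$ in the first case and $\preceq\ell_nd_n+\kappa_n$ in the second. All $X_i$ lie in $\X_n^+$ with probability approaching one, so Markov's inequality completes the proof. \qed

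\subsection{Proof of Lemma \ref{l:beta}}

\subsubsection{Auxiliary Lemmas}
The finite sample counterpart of \eqref{eq:L} is
\[
\cL_n\phi=\int_\X\Pi_{n,x}[\chi_n\phi\,\partial_xt](Z)\,\xi(x)\,dx .
\]

\begin{lemma}[First stage correction]\label{l:op}
The variables $\cL\phi$, $\phi\in\mathcal F$, are well defined and centred. They have versions that form a Donsker class and satisfy $\sup_{\phi\in\mathcal F}|\En[e(\cL_n\phi-\cL\phi)]|=o_P(n^{-1/2})$. Moreover, $a_n=O(1)$.
\end{lemma}

\begin{proof}
Let $\phi$ be any function of $(X,Z)$ with $\|S\phi\|_{P,2}<\infty$. Since $\partial_xt\le\sigma'$ and $\int\sigma'(1+|\sigma|)^{-2}dx\le2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:op}
\int\|\phi\,\partial_xt\|_xdx\le\int\sigma'(x)^{1/2}\big(E[(\phi^2\omega\,\partial_xt)(x,Z)]\big)^{1/2}dx\le\sqrt2\,\|S\phi\|_{P,2}.
\end{equation}
Projections are contractions, and $\|f(Z)\xi(x)\|_{P,2}=\|f\|_x$. By Assumption \ref{a:first}(a), $\Pi_{n,x}f=\Pi_{n,x}\Pi_xf\to\Pi_xf$ for each $x$ and $f$, which also shows that the integrand in \eqref{eq:L} is measurable. Hence $\cL\phi$ and $\cL_n\phi$ exist as Bochner integrals in $L^2(P)$. They are centred and have norm at most $\sqrt2\|S\phi\|_{P,2}$. Since $\omega(X,Z)=V(1-V)$,
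\begin{equation}\label{eq:chi}
P(\chi_n(X,Z)=0)\le P(X\notin\X_n)+4n^{-1/2}\to0 .
\end{equation}
Dominated convergence now gives
\begin{equation}\label{eq:strong}
\|\cL_n\phi-\cL\phi\|_{P,2}\le\int\|(\Pi_{n,x}-\Pi_x)[\phi\,\partial_xt]\|_xdx+\sqrt2\,\|S(1-\chi_n)\phi\|_{P,2}\to0 .
\end{equation}

Next, $\mathcal F$ is a finite union of families $\{\phi^\theta\}$ indexed by a parameter $\theta$ in a bounded subset of some $\mathbb R^l$. For $\phi_y$ take $\theta=\beta(y)$, and for $\phi_{y,x}$ take $\theta=(p(x)'\otimes I)\beta(y)$. Each $\phi^\theta$ is infinitely differentiable in $\theta\in\mathbb R^l$, and each derivative is bounded by some $CS^C$ on compact sets. In particular \eqref{eq:op} gives $a_n=O(1)$.

Multiply $\phi^\theta$ by a smooth compactly supported function of $\theta$ that equals one on the index set, and expand in a Fourier series on a large cube. Integration by parts bounds the coefficients at frequency $j$ by $CS^C(1+|j|)^{-l-1}$. On the index set, therefore,
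\[
\phi^\theta=\sum_jc_j(\theta)\phi_{(j)},\qquad|c_j(\theta)|\le1,\qquad\sum_j\|S\phi_{(j)}\|_{P,2}<\infty .
\]
The series converges uniformly on $\{\chi_n=1\}$, so $\cL_n$ may be applied term by term. We use the version $\cL\phi^\theta=\sum_jc_j(\theta)\cL\phi_{(j)}$. The expected supremum of the empirical process of a tail of this series is at most the corresponding tail of $\sum_j\|\cL\phi_{(j)}\|_{P,2}<\infty$. Finite sums are Donsker, and hence so is the class. Finally,
\[
E\sup_\theta\sqrt n\,|\En[e(\cL_n-\cL)\phi^\theta]|\le\sqrt2\sum_j\|(\cL_n-\cL)\phi_{(j)}\|_{P,2}\to0
\]
by \eqref{eq:strong} and dominated convergence.
\end{proof}

Let $\mathcal M$ consist of the functions $m(A,u)$ that are components of
\[
w(X,Z_1,u)\{1(Y\le y)-\Lambda(w(X,Z_1,u)'\beta(y))\}\quad\text{or}\quad\Lambda(w(x,Z_1,u)'\beta(y))
\]
for $(y,x)\in\Y\times\X_0$. Put $\dot m(A)=\partial_um(A,U)$ and $\bar m=E[\dot m\mid X,Z]$. By Assumption \ref{a:second}(a), $\bar m$ is a component of $-\phi_y$ in the first case and equals $\phi_{y,x}$ in the second. The classes $\{m(A,U)\}$ and $\{\dot m(A)\}$ are of VC type with envelope $CS^C$. Indeed, each member is the sum of $1(Y\le y)$ times one of finitely many fixed functions, and a function that is Lipschitz in the bounded parameter $\theta$ with constant $CS^C$.

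\begin{lemma}[Local expansion]\label{l:expand}
Uniformly in $m\in\mathcal M$,
\[
\En[e\{m(A,\wh U)-m(A,U)\}]=\En[e\,\cL\bar m]+o_P(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
All bounds are uniform in $m$. We write $\chi_n$, $L_n$ and $B_n$ for their values at $(X,Z)$.

\emph{Step 1: the nonlinear term and the tails.} With probability approaching one, all $\|p(X_i)\|$, $|U_i|$ and $|\wh U_i|$ are at most $M$. The first two derivatives of $m(A_i,\cdot)$ on $[-M,M]$ are then $\preceq1$. By Taylor's theorem and \eqref{eq:rate}, the left side of the claim equals $\En[e\dot m(\wh U-U)]+O_P(M^Cd_n/n)$. By the Cauchy--Schwarz inequality, \eqref{eq:rate} and \eqref{eq:chi},
\[
\sqrt n\,\En[e(1-\chi_n)|\dot m||\wh U-U|]=O_P\Big(M^C\big\{d_nP(X\notin\X_n)+d_n/\sqrt n\big\}^{1/2}\Big)=o_P(1).
\]
By \eqref{eq:lin} and Assumption \ref{a:first}(b), the left side of the claim therefore equals
\[
\En[e\chi_n\dot mB_n]+\En[e\chi_n\dot mL_n]+o_P(n^{-1/2}).
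\]

\emph{Step 2: the approximation error.} Since $\|B_n\|_x\le b_n$ on $\X_n$,
\[
E[1(X\in\X_n)B_n^2]\le\int_{\X_n}\|B_n\|_x^2\sigma'(x)dx\le Mb_n^2 .
\]
By (II), $\En[e\chi_n\dot mB_n]=E[\chi_n\bar mB_n]+O_P(M^Cb_n/\sqrt n)$. By the Cauchy--Schwarz inequality, replacing $\chi_n$ by $1(X\in\X_n)$ changes the expectation by $\preceq n^{-1/4}b_n$. Both errors are of smaller order than $n^{-1/2}$, because $n^{1/4}b_n\le(d_n/\sqrt n)^{1/2}$ is negligible. Finally, $B_n(x,\cdot)$ is orthogonal to $\cR_n$ in the inner product $\langle\cdot,\cdot\rangle_x$ of $\|\cdot\|_x$. Thus
\[
|E[1(X\in\X_n)\bar mB_n]|=\Big|\int_{\X_n}\big\langle(I-\Pi_{n,x})[\bar m\,\partial_xt],B_n\big\rangle_xdx\Big|\le a_nb_n=o(n^{-1/2}).
\]

\emph{Step 3: the linear term.} We have $\En[e\chi_n\dot mL_n]=n^{-2}\sum_{i,j}\dot m(A_i)\Gamma_n(A_i,A_j)$, where
\[
\Gamma_n(A_i,A_j)=e_i\chi_n(X_i,Z_i)R_i'H(X_i)^{-1}R_j\,e_j\xi_j(X_i).
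\]
For $i\ne j$, the summand has conditional mean zero given $A_i$. Its conditional mean given $A_j$ is $e_j(\cL_n\bar m)(A_j)$, because the conditional density of $X_i$ is $\omega\,\partial_xt$. Since $U$ has density $\lambda$, and $\lambda(u)\ge n^{-1/2}$ implies $|u|\le\frac12\log n$,
\[
E[\chi_nR'H(X)^{-1}R]\le\kappa_nE\big[1\{\lambda(U)\ge n^{-1/2}\}/\lambda(U)\big]\le\kappa_n\log n .
\]
Hence $E|\Gamma_n(A_1,A_1)|\le2\kappa_n\log n$ and $E\Gamma_n(A_1,A_2)^2\le4\kappa_n\log n$. Also $S\le M$ on $\{\chi_n=1\}$. So the terms with $i=j$ contribute $O_P(M^C\kappa_n/n)$, and by (II) the degenerate part of the other terms contributes $O_P(M^C\sqrt{\kappa_n}/n)$. It follows that
\[
\En[e\chi_n\dot mL_n]=(1-1/n)\En[e\,\cL_n\bar m]+o_P(n^{-1/2}).
\]
Lemma \ref{l:op} completes the proof.
\end{proof}

\subsubsection{Proof of Lemma \ref{l:beta}}
Let $\mathcal C$ be a closed ball containing every point within distance one of $\{\beta(y):y\in\Y\}$. Define $\wh J[\beta]=\En[e\lambda(\wh W'\beta)\wh W\wh W']$ and $J[\beta]=E[\lambda(W'\beta)WW']$. By \eqref{eq:rate}, replacing $\wh U$ by $U$ changes $\wh J[\beta]$ by $O_P(M^C\sqrt{d_n/n})$, uniformly on $\mathcal C$. A uniform law of large numbers then gives
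\begin{equation}\label{eq:J}
\sup_{\beta\in\mathcal C}\|\wh J[\beta]-J[\beta]\|=o_P(1).
\end{equation}
The matrix $J[\beta]$ is continuous in $\beta$ and positive definite. So there is $c_0>0$ such that, with probability approaching one, all eigenvalues of $\wh J[\beta]$ exceed $c_0$ on $\mathcal C$.

By Lemma \ref{l:expand}, the score at the true value satisfies, uniformly in $y$,
\[
\wh s(y):=\En[e\wh W\{1(Y\le y)-\Lambda(\wh W'\beta(y))\}]=J(y)\En[e\varphi_y]+o_P(n^{-1/2}).
\]
The components of $\varphi_y$ are linear combinations, with bounded coefficients, of members of finitely many centred Donsker classes. They thus form a Donsker class, and so do their products with $e$ (van der Vaart and Wellner, 1996, Theorem 2.9.2). Hence $\sup_y\|\wh s(y)\|=O_P(n^{-1/2})$.

For a unit vector $v$ and $a\in[0,1]$, the derivative of the average second stage criterion at $\beta(y)+av$ in direction $v$ is at most $\|\wh s(y)\|-c_0a$. By concavity, with probability approaching one a unique maximizer exists for every $y$, and $\|\wh\beta(y)-\beta(y)\|\le\|\wh s(y)\|/c_0$. The first order condition and \eqref{eq:J} give
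\begin{equation}\label{eq:beta}
\wh\beta(y)-\beta(y)=\En[e\varphi_y]+o_P(n^{-1/2})\quad\text{uniformly in }y\in\Y .
\end{equation}

With unit weights, this is the FCLT. Subtracting the two versions of \eqref{eq:beta},
\[
\sqrt n(\wh\beta^e(y)-\wh\beta(y))=\sqrt n\,\En[(e-1)\varphi_y]+o_P(1).
\]
By Markov's inequality, the remainder also vanishes conditionally on the data, in probability. The conditional multiplier central limit theorem (van der Vaart and Wellner, 1996, Theorem 2.9.6) states that, for a centred Donsker class and centred multipliers with unit variance and a finite moment of order above two, the multiplier process converges in the sense of $\rightsquigarrow_P$ to the limit of the empirical process. This gives the bootstrap FCLT. \qed

\subsection{Proof of Theorems \ref{t:dsf} and \ref{t:qsf}}

\subsubsection{Proof of Theorem \ref{t:dsf}}
Let $\wh W_x=w(x,Z_1,\wh U)$. As in \eqref{eq:J}, $\En[e\lambda(\wh W_x'\beta)\wh W_x]$ converges in probability to $E[\lambda(W_x'\beta)W_x]$, uniformly on $\mathcal C\times\X_0$. The limit is bounded and Lipschitz in $\beta$, uniformly in $x$. The mean value theorem, \eqref{eq:beta} and Lemma \ref{l:expand} give, uniformly on $\Y\times\X_0$,
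\begin{align*}
\En[e\Lambda(\wh W_x'\wh\beta(y))]&=\En[e\Lambda(\wh W_x'\beta(y))]+E[\lambda(W_x'\beta(y))W_x]'\En[e\varphi_y]+o_P(n^{-1/2})\\
&=G(y,x)\En[e]+\En[e\varphi_{y,x}]+o_P(n^{-1/2}).
\end{align*}
The class $\{\varphi_{y,x}\}$ is centred and Donsker for the same reason as $\{\varphi_y\}$. Dividing by $\En[e]=1+o_P(1)$ yields $\wh G(y,x)-G(y,x)=\En[e\varphi_{y,x}]+o_P(n^{-1/2})$. Both conclusions follow as at the end of the proof of Lemma \ref{l:beta}. \qed

\subsubsection{Proof of Theorem \ref{t:qsf}}
For (a), the map $(y,x)\mapsto\varphi_{y,x}$ is continuous in $L^2(P)$, by continuity of $\beta$ and $p$, Assumption \ref{a:second}(a) and \eqref{eq:op}. So $\mathbb Z$ has continuous paths. The derivative $\partial_yG$ is continuous and bounded away from zero.

We check Hadamard differentiability as in Chernozhukov, Fern\'andez-Val and Galichon (2010). Let $f_s\to f$ uniformly as $s\downarrow0$, with $f_s$ measurable and $f$ continuous, and write $Q=Q(\tau,x)$. If $|y-Q|>Cs$, then $1\{(G+sf_s)(y,x)\le\tau\}=1(y\le Q)$. If $|y-Q|\le Cs$, then
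\[
(G+sf_s)(y,x)-\tau=\partial_yG(Q,x)(y-Q)+sf(Q,x)+o(s)
\]
uniformly. Since $Q$ stays away from $y_1$ and $y_2$, we obtain, uniformly on $\mathcal T\times\X_0$,
\[
y_1+\int_{y_1}^{y_2}1\{(G+sf_s)(y,x)\le\tau\}dy=Q-s\,\frac{f(Q,x)}{\partial_yG(Q,x)}+o(s).
\]
Part (a) follows from Theorem \ref{t:dsf} by the functional delta method and its bootstrap version (van der Vaart and Wellner, 1996, Theorems 3.9.4 and 3.9.11). For (b), $\mu(x)=y_2-\int_{y_1}^{y_2}G(y,x)dy$, and integration over $y$ is a bounded linear map. \qed

\section{Fixed and Series First Stages}

\subsection{Proof of Theorem \ref{t:prim}}

\emph{Case (a).} By equivalence of norms on $\mathbb R^k$, $\sup_z|r(z)'v|\le C_1E|R'v|$ for all $v$. For $x_1<x_2$, the function $r(z)'\{\pi(x_2)-\pi(x_1)\}$ is nonnegative. Therefore
\[
0\le t(x_2,z)-t(x_1,z)\le C_1E[R]'\{\pi(x_2)-\pi(x_1)\}.
\]
Fix $x_0\in\X$ and let $\sigma(x)=C_1E[R]'\{\pi(x)-\pi(x_0)\}+(x-x_0)^j$, with $j$ a large odd integer. Both terms are nondecreasing and have the sign of $x-x_0$, and $\sigma(X)$ is sub-Weibull. So Assumption \ref{a:tails} holds.

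Here $b_n=0$ and $d_n=k$. Take $\X_n=\{x:|\sigma(x)|\le(\log\log n)^{3/c}\}$. Then $P(X\notin\X_n)\le C\exp\{-(\log\log n)^3\}$, which is negligible because $M\le\exp\{(\log\log n)^2\}$. On $\X_n$ we have $\omega\ge C^{-1}\exp\{-(\log\log n)^{3/c}\}$. Hence $\ell_n\le\kappa_n\le n^{o(1)}$, and Assumption \ref{a:first} holds.

\emph{Case (b).} Take $\X_n=\X_n^+$, and let $\cR$ be the closure of $\bigcup_n\cR_n$. The function $\log\lambda$ is Lipschitz with constant one, so $\omega(x,z)/\omega(x,\tilde z)$ is bounded. It follows that $\kappa_n\le Ck$ and
\[
E[K_x(Z,\tilde z)^2]\le\sup_z\omega(x,z)\,r(\tilde z)'H(x)^{-1}r(\tilde z)\le Ck .
\]
Thus $\ell_nd_n+\kappa_n\le Ck^{3/2}\le Cn^{1/2-3\epsilon/2}$. The other conditions follow from \eqref{eq:basic} and from $a_n=O(1)$, which is a consequence of \eqref{eq:op} alone.

\emph{Case (c).} Assumption \ref{a:tails} holds with $\sigma(x)=\int_{x_0}^x\bar t(s)ds+(x-x_0)^j$, for a large odd integer $j$. Take $\X_n=\X_n^+$ and $\cR=L^2(P_Z)$. For $x\in\X_n^+$ we have $\|t(x,\cdot)\|_{C^\alpha}\le CM$. The chain and product rules then give $\|(\phi\,\partial_xt)(x,\cdot)\|_{C^\alpha}\preceq\sigma'(x)$, uniformly in $\phi\in\mathcal F$. The spline space approximates any $f$ uniformly within $Ck^{-\alpha/d_z}\|f\|_{C^\alpha}$ (Schumaker, 2007). Hence Assumption \ref{a:first}(a) holds and $a_n+b_n\preceq k^{-\alpha/d_z}$. By the lower bound on $k$, both $\sqrt n\,a_nb_n$ and $\sqrt n\,b_n^2$ are negligible. In view of \eqref{eq:basic}, it remains to show that $\kappa_n\le Ck$ and $\ell_n\le C$.

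Let $1/N$ be the knot spacing, so that $k\asymp N^{d_z}$. The kernel $K_x$ does not depend on the basis. We may therefore take the $r_a$ to be translates of one scaled B-spline, indexed by lattice points $a$. They are bounded, their supports have diameter at most $C/N$, and boundedly many are nonzero on each knot cell. By local linear independence and scaling, on each cell
\[
\int_{\rm cell}\Big(\sum_av_ar_a\Big)^2dz\asymp k^{-1}\sum_{a:\,r_a\not\equiv0\text{ on the cell}}v_a^2 .
\]
Since $MN^{-\min(\alpha,1)}\to0$, we also have, uniformly in $x\in\X_n^+$,
\begin{equation}\label{eq:slow}
|\log\omega(x,z)-\log\omega(x,\tilde z)|\le CM|z-\tilde z|^{\min(\alpha,1)}\le o(1)(1+N|z-\tilde z|).
\end{equation}
Let $\omega_a$ be the value of $\omega(x,\cdot)$ at some point in the support of $r_a$, and put $\Omega_{ab}=kH_{ab}(x)/\sqrt{\omega_a\omega_b}$. By the last two displays, the eigenvalues of $\Omega$ lie in a fixed interval $[1/C_2,C_2]$. Also $\Omega_{ab}=0$ when $|a-b|>C$. Inverses of such band matrices decay geometrically (Demko, Moss and Smith, 1984). Here this follows from the series $\Omega^{-1}=C_2^{-1}\sum_{j\ge0}(I-\Omega/C_2)^j$, whose $j$th term has norm at most $(1-C_2^{-2})^j$ and vanishes at $(a,b)$ when $|a-b|>Cj$. So $|(\Omega^{-1})_{ab}|\le C\exp(-c_1|a-b|)$ for some $c_1>0$. With \eqref{eq:slow},
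\[
|K_x(z,\tilde z)|\le Ck\Big\{\frac{\omega(x,z)}{\omega(x,\tilde z)}\Big\}^{1/2}\exp(-c_1N|z-\tilde z|)\le Ck\exp(-c_1N|z-\tilde z|/2).
\]
Taking the supremum gives $\kappa_n\le Ck$, and integrating over $z$ gives $\ell_n\le C$. \qed

\subsection{Proof of Theorem \ref{t:sharp}}
Problem \eqref{eq:first} separates across the $k$ cells. Up to an error of at most $\exp(-M)=o(1/n)$, $\wh V_i$ is the empirical distribution function of $X$ in the cell of $i$, evaluated at $X_i$. We ignore this error. For a cell with $N$ observations, therefore,
\[
\wh V_i-V_i=N^{-1}\sum_j\{1(V_j\le V_i)-V_i\},
\]
where the sum runs over the cell. Condition on $Z_1,\dots,Z_n$. The cells are independent, and the $(Y_i,X_i,V_i)$ are i.i.d.\ within each cell. With probability approaching one, every cell has $N\ge n/(2k)$.

Let $f(Y,X,v)$ have three bounded derivatives in $v\in[0,1]$, and write $f_v$ and $f_{vv}$ for the first two at $v=V$. Expand $\sum_i\{f(Y_i,X_i,\wh V_i)-f(Y_i,X_i,V_i)\}$ over one cell to second order. By the Hoeffding decomposition, the linear term is
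\[
\sum_j\tilde f(V_j,Z_j)+E[f_v(1-V)\mid\text{cell}],\qquad\tilde f(v,z)=E[f_v\{1(v\le V)-V\}\mid Z=z],
\]
plus a centred variable with bounded variance. Note that $\tilde f(V,Z)=\cL\{\lambda(U)E[f_v\mid X,Z]\}$, which is the correction in Lemma \ref{l:expand} for $\cR=L^2(P_Z)$. Given observation $i$, the mean of $(\wh V_i-V_i)^2$ is $V_i(1-V_i)/N+O(N^{-2})$. So the quadratic term has mean $\frac12E[f_{vv}V(1-V)\mid\text{cell}]+O(1/N)$. Since $E(\wh V_i-V_i)^4=O(N^{-2})$, its variance is bounded, and the remainder has absolute mean $O(N^{-1/2})$.

Summing over cells, the centred errors are $O_P(\sqrt k)$ and the other errors are $o_P(k)$. Hence
\begin{equation}\label{eq:bias}
\sqrt n\,\En[f(Y,X,\wh V)-f(Y,X,V)]=\sqrt n\,\En[\tilde f]+\bar k\,\mathcal B(f)+o_P(1),
\end{equation}
where $\mathcal B(f)=E[f_v(1-V)+\frac12f_{vv}V(1-V)]$.

In particular, the second stage score is $O_P(n^{-1/2})$. Also $\En|\wh V-V|=o_P(1)$ and $w$ is bounded and linear in $v$, so \eqref{eq:J} and its third stage analogue hold. The proofs of Lemma \ref{l:beta} and Theorem \ref{t:dsf}, for unit weights, thus apply with \eqref{eq:bias} in place of Lemma \ref{l:expand}. They give the stated limit with $\mathcal B=\mathcal B(f)$ for
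\[
f(Y,X,v)=\Lambda(\gamma v)+T\,l_\gamma(v)\{1(Y\le0)-\Lambda(\gamma v)\},\qquad T=1(X>0).
\]
Here $l_\gamma$ is the affine function determined by
\begin{equation}\label{eq:riesz}
E[\lambda(\gamma V)\{1-Tl_\gamma(V)\}q(V)]=0 .
\end{equation}
Direct differentiation gives
\begin{align*}
E[f_v\mid X,Z]&=\gamma\lambda(\gamma V)\{1-Tl_\gamma(V)\},\\
f_{vv}&=\gamma^2\lambda'(\gamma V)\{1-Tl_\gamma(V)\}-2\gamma l_\gamma'T\lambda(\gamma V).
\end{align*}
Since $1-V$ lies in the span of $q(V)$, \eqref{eq:riesz} gives $E[f_v(1-V)]=0$. The slope $l_\gamma'$ is continuous in $\gamma$, so
\[
\lim_{\gamma\to0}\mathcal B/\gamma=-\tfrac14\,l_0'\,E[TV(1-V)].
\]
If $l_0'=0$, then \eqref{eq:riesz} at $\gamma=0$ implies $E[V\mid T=1]=E[V]$. This is false, because $P(T=1\mid V)=\frac121(V>\frac12)+\frac121(V>\Lambda(-1))$ is nondecreasing and not constant. Hence $\mathcal B\ne0$ for all sufficiently small $\gamma>0$. \qed

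\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics} 4.

Belloni, A., V. Chernozhukov, D. Chetverikov and K. Kato (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. \emph{Journal of Econometrics} 186.

Breitung, J., A. Mayer and D. Wied (2024). Asymptotic properties of endogeneity corrections using nonlinear transformations. \emph{Econometrics Journal} 27.

Cattaneo, M. D., Y. Feng and B. Shigida (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.

Cattaneo, M. D., M. Jansson and X. Ma (2019). Two-step estimation and inference with possibly many included covariates. \emph{Review of Economic Studies} 86.

Chen, X. and K. Kato (2020). Jackknife multiplier bootstrap: finite sample approximations to the U-process supremum with applications. \emph{Probability Theory and Related Fields} 176.

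Chernoff, H. and I. R. Savage (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Annals of Mathematical Statistics} 29.

Chernozhukov, V., I. Fern\'andez-Val and A. Galichon (2010). Quantile and probability curves without crossing. \emph{Econometrica} 78.

Chernozhukov, V., I. Fern\'andez-Val and A. Kowalski (2015). Quantile regression with censoring and endogeneity. \emph{Journal of Econometrics} 186.

Chernozhukov, V., I. Fern\'andez-Val, J. Meier, A. van Vuuren and F. Vella (2024). Conditional rank-rank regression. arXiv:2407.06387.

Chernozhukov, V., I. Fern\'andez-Val and B. Melly (2013). Inference on counterfactual distributions. \emph{Econometrica} 81.

Chernozhukov, V., I. Fern\'andez-Val, W. Newey, S. Stouli and F. Vella (2020). Semiparametric estimation of structural functions in nonseparable triangular models. \emph{Quantitative Economics} 11. Numbering follows arXiv:1711.02184.

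Demko, S., W. F. Moss and P. W. Smith (1984). Decay rates for inverses of band matrices. \emph{Mathematics of Computation} 43.

Escanciano, J. C. and G. Gazzei (2026). Debiasing functionals of conditional distributions. arXiv:2610.38529.

Hahn, J. and G. Ridder (2019). Three-stage semi-parametric inference: control variables and differentiability. \emph{Journal of Econometrics} 211.

Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. \emph{Annals of Statistics} 31.

Imbens, G. W. and W. K. Newey (2009). Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica} 77.

Lee, Y.-Y. (2018). Partial mean processes with generated regressors: continuous treatment effects and nonseparable models. arXiv:1811.00157.

Mayer, A. and D. Wied (2026). Structural density estimation under endogeneity. arXiv:2612.13858.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. \emph{Econometrica} 62.

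Newey, W. and S. Stouli (2021). Control variables, discrete instruments, and identification of structural functions. \emph{Journal of Econometrics} 222.

Nolan, D. and D. Pollard (1987). U-processes: rates of convergence. \emph{Annals of Statistics} 15.

Schumaker, L. L. (2007). \emph{Spline Functions: Basic Theory}, 3rd ed. Cambridge University Press.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wied, D. (2024). Semiparametric distribution regression with instruments and monotonicity. \emph{Labour Economics} 90.

\endgroup
\end{document}
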